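# Fixed-$k$ Tail Regression with Locally Dependent and Heterogeneous Fortunes: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $T$ annual lists of the $k$ largest fortunes reveal the coefficients of a regression for the Pareto exponent. In each year the population distribution is Pareto with an unknown scale. Individuals may have different distributions, each depends on at most $m-1$ others, and both features may change over time. For $m\ge2$, $k\ge2m$, a population of at least $5k$, a regular design and weak serial dependence, the minimax error is of exact order
$$\sqrt{\frac{m}{kT}}+\frac{m/k}{\log(2+mT/k)}.$$
For fixed $k$, the rate $T^{-1/2}$ known under i.i.d. sampling thus becomes $1/\log T$. Even for a large population of i.i.d. couples with exact Pareto marginals and year-specific copulas, the fixed-$k$ error is at least of order $1/\log^2T$. In the Poisson limit model where dependence is the same at all wealth levels, lists of length $6m\log(mT)$ suffice to restore root-$T$ linear regression, including regression with instruments.

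## 1 Introduction

Rich lists such as the Forbes 400 are a main source of evidence on how taxation is related to top wealth inequality. Lee, Sasaki, Toda and Wang (2021), henceforth LSTW, model the tail index of wealth as a function of the tax rate and other aggregates. They keep the list length $k$ fixed, remove each year's location and scale by self-normalization, and obtain root-$T$ asymptotic normality from $T$ years of data. In their framework, many years make up for a short list.

Their theory assumes that individuals are i.i.d. given the aggregates. Actual lists contain spouses, siblings and co-founders who own the same assets. Individuals also differ greatly in their chances of appearing. Bounded dependence and heterogeneity typically affect only the variance constant in increasing-$k$ theory, so one might expect them to be equally harmless here.

We show that they change the rate of every estimator. Suppose that each individual depends on at most $m-1$ others through unknown links, and that the average of the individual distributions is exactly Pareto. Links, individual distributions and scale may vary by year. Let $m\ge2$ and $\kappa=k/m\ge2$. Under the regularity conditions of Section 2, Theorem 1 shows that the minimax error of each coefficient is of order
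$$\mathcal R(\kappa,T)=\frac1{\sqrt{\kappa T}}+\frac1{\kappa\log(2+T/\kappa)},\tag{1}$$
with constants free of $k$, $m$, $T$ and the population size. Additional years reduce the error at the parametric rate until $T$ is of order $k/m$, and only logarithmically afterwards. A convex estimator based on one count per year attains (1).

The reason is that an unknown scale forces us to compare fortunes with other entries of the same list. The relatives of a very rich person can move such a benchmark by up to $m$ ranks out of $k$. If this displacement varies slowly with the person's wealth, it resembles a change in the exponent. The main work is to make the resemblance hold for the entire joint distribution of the normalized list, uniformly in $k$.

Two further results locate the difficulty. Theorem 2 shows that, for fixed $k$ and a large population, year-specific dependence within couples already rules out every polynomial rate, although all individuals have the same Pareto distribution. Theorem 3 concerns the Poisson limit model in which dependence does not vary with the wealth level. There, a weighted Hill estimator has a bias that decays exponentially in $k/m$. For linear specifications and lists of logarithmic length, this permits the instrumental variable and difference-in-differences analyses that LSTW leave for future research.

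**Literature.** Fixed-$k$ inference was developed by Müller and Wang (2017) and Sasaki and Wang (2022). Pooling a few top observations from many i.i.d. blocks is studied by Davydov, Paulauskas and Račkauskas (2000), Qi (2010), Chen, Li and Zhou (2022), and Daouia, Padoan and Stupfler (2021). With increasing $k$, Hsing (1991) and Hill (2010) treat dependent data. Einmahl and He (2023) and Daouia, Hachem and Stupfler (2026) estimate the tail index of the average distribution of heterogeneous data, which is also our target.

The closest work on dependence is Bücher and Haufs (2025). They show that the independence likelihood for the two largest values in blocks of a stationary time series is generally inconsistent, and they construct a correction. Their blocks share one scale and one limiting dependence structure. Our bounds concern all estimators and all $k\ge2m$, with neither feature shared.

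The lower bounds of Hall and Welsh (1984) and Novak (2014) come from departures from the Pareto law, while ours hold under an exact Pareto law. They describe an incidental parameter problem in the sense of Neyman and Scott (1948). We use several standard tools: testing between mixtures (Tsybakov, 2009), deleting dependency neighborhoods (Chen, 1975), and coloring a dependency graph (Janson, 2004). Weighted Hill estimators go back to Csörgő, Deheuvels and Mason (1985).

**Organization.** Section 2 gives the estimator and the minimax theory. Section 3 treats scale-free dependence, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Tail regression under local dependence

### 2.1 Basic setup

Let $Y_{it}>0$ be the wealth of individual $i=1,\dots,n$ in year $t=1,\dots,T$. We observe the $k$ largest values $\mathbf Y_t=(Y_{(1)t},\dots,Y_{(k)t})$, in decreasing order, and covariates $X_t\in\mathbb R^p$, which we treat as fixed. The expected number of fortunes above $y$ is
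$$S_t(y)=\sum_{i=1}^n\mathbb P(Y_{it}>y).$$
Following LSTW, the Pareto exponent $\alpha_t$ of the population survival function $S_t/n$ satisfies
$$\xi_t=1/\alpha_t=\Lambda(X_t^\top\theta_0),\qquad\theta_0\in\Theta,$$
for a known link $\Lambda$.

### 2.2 Econometric method

**Algorithm 1** (Count regression).

1. Set $\kappa=k/m$, $\bar\alpha=\max_{t,\,\theta\in\Theta}1/\Lambda(X_t^\top\theta)$ and $u=(2+T/\kappa)^{1/(4\bar\alpha)}$.
2. For each year, compute $N_t=\#\{j<k:Y_{(j)t}>uY_{(k)t}\}$.
3. Let $\hat\theta$ minimize over $\Theta$ the convex function
$$\theta\mapsto\sum_{t=1}^T\int_0^{X_t^\top\theta}\Big(1-\frac{N_t}{k}\,u^{1/\Lambda(x)}\Big)\,dx.$$

The method rests on the relation $\mathbb EN_t=ku^{-\alpha_t}(1+O(m/k))$, whose error is uniform in $u$. A larger $u$ therefore reduces the error in the exponent, at the price of a noisier count.

### 2.3 Econometric theory

Fix a constant $B\ge1$.

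**Condition 1.** For each $t$ there is a graph on $\{1,\dots,n\}$, of maximum degree at most $m-1$, such that any two disjoint groups with no edge between them have independent wealth vectors. The maximal correlation between $\mathbf Y_t$ and $\mathbf Y_{t+h}$ is at most $\rho_h$, where $\sum_{h\ge1}\rho_h\le B$.

**Condition 2.** Each $S_t$ is continuous. For all $x\ge1$ and all $y$ with $0<S_t(y)<n$,
$$\left|\frac{S_t(xy)}{x^{-\alpha_t}S_t(y)}-1\right|\le\varepsilon\Big(1+\frac{S_t(y)}k\Big).$$

**Condition 3.** The set $\Theta$ is compact and convex with nonempty interior. The link $\Lambda:\mathbb R\to(0,\infty)$ is continuously differentiable with $\Lambda'>0$. Moreover $\|X_t\|\le B$, and the smallest eigenvalue of $T^{-1}\sum_tX_tX_t^\top$ is at least $1/B$.

Condition 1 covers independent families of at most $m$ members, with arbitrary dependence inside each family. The graph is not observed. Condition 2 with $\varepsilon=0$ says that the population distribution is Pareto with an arbitrary year-specific scale. If wealth is bounded away from zero, a second-order expansion as in LSTW, with exponent $\beta$, gives $\varepsilon=O((k/n)^{\min(\beta/\alpha,1)})$. Condition 3 includes their logistic link.

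**Theorem 1.** *Suppose that Condition 3 holds, $m\ge2$, $k\ge2m$ and $n\ge5k$. There are positive constants $c,C,\varepsilon_0$, depending only on $(B,\Theta,\Lambda)$, with the following properties.*

*(i) Under Conditions 1 and 2 with $\varepsilon\le\varepsilon_0$,*
$$\mathbb E\|\hat\theta-\theta_0\|\le C\,\mathcal R(\kappa,T)+\frac{C\varepsilon}{\log(2+T/\kappa)}.$$

*(ii) For every coordinate $j$ and every estimator $\tilde\theta_j$ based on the lists,*
$$\sup\mathbb E|\tilde\theta_j-\theta_{0j}|\ge c\,\mathcal R(\kappa,T).$$
*The supremum is over $\theta_0\in\Theta$ and distributions satisfying Conditions 1 and 2 with $\varepsilon=0$. It may be restricted to independent years and independent families of at most $m$ members.*

Robust inference has a cost even when the data happen to be i.i.d.

**Corollary 1.** *In the setting of Theorem 1, consider an interval that depends only on within-year wealth ratios and covers $\theta_{0j}$ with probability at least $0.95$ throughout the class in (ii). Under i.i.d. Pareto sampling, with independent years and $\theta_0$ interior to $\Theta$, its expected length is at least $c\,\mathcal R(k,T)$. Here $c$ may also depend on $\theta_0$.*

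The proof of Theorem 1(ii) uses both dependence and heterogeneity. The next result uses dependence alone.

**Theorem 2.** *Fix $k\ge4$ and suppose that Condition 3 holds. Let $n\ge T^2$ be even and let years be independent. In year $t$, let the population consist of $n/2$ i.i.d. couples with an unknown year-specific copula. Let every individual have the same Pareto distribution, with exponent $\alpha_t$ and an unknown year-specific scale. For every coordinate $j$ and all large $T$,*
$$\frac{c}{\log^2T}\le\inf_{\tilde\theta_j}\sup\mathbb E|\tilde\theta_j-\theta_{0j}|\le\frac C{\log T},$$
*where $c,C>0$ depend only on $(k,B,\Theta,\Lambda)$.*

## 3 A model of scale-free dependence

In the populations used for the lower bounds, dependence varies with the level of wealth. We now exclude this. Suppose that a list consists of the $k$ largest points of
$$\{a\,\Gamma_l^{-\xi}Q_{li}:\ l\ge1,\ 1\le i\le m\},\qquad a,\xi>0.\tag{2}$$
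Here the $\Gamma_l$ are the arrival times of a unit Poisson process. The vectors $Q_l\in[0,1]^m$ are i.i.d., independent of the arrivals, and satisfy $\max_iQ_{li}=1$. Their law is otherwise arbitrary. This is the usual Poisson cluster limit under joint regular variation (Davis and Hsing, 1995), with clusters of size at most $m$.

Put $L=\lfloor k/4\rfloor$, $h=\lfloor k/(6m)\rfloor$ and $B_d(z)=d^{-1}\sum_{i=0}^{d-1}z^i$. Define weights $w_j$ and a statistic $W$ by
$$\sum_{j=1}^{k-1}w_jz^j=z\,B_L(z)^2B_{3m}(z)^h,\qquad W=\sum_{j=1}^{k-1}w_j\,j\log\frac{Y_{(j)}}{Y_{(j+1)}}.$$

**Theorem 3.** *Consider model (2) with $m\ge2$ and $k\ge2m$. There are complex numbers $r_2,\dots,r_m$ with $|r_i|\le1$ and $|1-r_i|\ge2/m$ such that*
$$\mathbb E\Big[j\log\frac{Y_{(j)}}{Y_{(j+1)}}\Big]=\xi\Big(1+\sum_{i=2}^mr_i^{\,j}\Big),\qquad j\ge1.\tag{3}$$
*Moreover, with a universal constant $C$,*
$$|\mathbb EW/\xi-1|\le(m-1)(m/L)^2\,3^{-h},\qquad\operatorname{Var}W\le C\xi^2m/k.$$

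For $k=400$ and $m=10$, the relative bias of $W$ is below $1.3\times10^{-4}$ for every law of $Q_1$. By (3), the ordinary Hill estimator is biased downward by $9/399\approx2.3\%$ when families consist of ten equal fortunes.

**Corollary 2.** *Conditionally on a $\sigma$-field $\mathcal G$, let each list follow (2) with $m\ge2$, and let the correlation bound of Condition 1 hold. The uniformly bounded tail indices $\xi_t$, the scales and the laws of $Q_1$ are $\mathcal G$-measurable and may vary arbitrarily with $t$. If $k\ge6m\log(mT)$, then for any $\mathcal G$-measurable weights with $T\sum_tc_t^2=O_p(1)$,*
$$\sum_{t=1}^Tc_t(W_t-\xi_t)=o_p(T^{-1/2})\qquad\text{as }T\to\infty.$$

For example, let $\xi_t=X_t^\top\theta_0+U_t$ with a latent confounder $U_t$, and let $\mathcal G$ contain the regressors and instruments. With strong instruments, two-stage least squares applied to $W_t$ has the same root-$T$ limit as the infeasible estimator applied to $\xi_t$. The same holds for difference-in-differences estimators whose weights satisfy the stated bound, with $t$ indexing country-years.

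## 4 Summary and discussions

Under unrestricted local dependence and heterogeneity, the effective list length $k/m$ limits the number of years that can be pooled at the parametric rate. For the LSTW sample, with $k=400$ and $T=36$, the equality $T=k/m$ corresponds to groups of about eleven people. We have not computed the constants, so this comparison only indicates an order of magnitude.

Three limitations remain. First, the two bounds in Theorem 2 differ by a logarithm, and we give no lower bound for heterogeneity without dependence. Second, our lower bounds let the population structure vary by year, and a constant structure may permit faster rates. Third, Section 3 is stated in the limit model, so its use for a finite population requires a bound on the error in (2).

## Appendix A. Mathematical proofs

The constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 1(i)

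**Lemma 1.** *Fix a year and omit its subscript. Let $u\ge1$, $q=u^{-\alpha}$ and $N=\#\{i:Y_i>uY_{(k)}\}$. If $\varepsilon$ is below a universal constant, then*
$$\Big|\log\frac{\mathbb EN}{kq}\Big|\le C(\kappa^{-1}+\varepsilon),\qquad\operatorname{Var}N\le C(mk+\varepsilon^2k^2).$$

*Proof.* For $0\le s\le n$, the count $\mathcal N(s)=\#\{i:S(Y_i)\le s\}$ has mean $s$. Color the graph with $m$ colors. Variables of one color are independent, so Hölder's inequality gives
$$\log\mathbb Ee^{\lambda(\mathcal N(s)-s)}\le(s/m)(e^{m\lambda}-1-m\lambda),\qquad\lambda\in\mathbb R.$$
Consequently
$$\mathbb P(|\mathcal N(s)-s|\ge x)\le2\exp\Big(-\frac{cx^2}{m(s+x)}\Big).\tag{4}$$
Let $\tau_j=S(Y_{(j)})$. For $j\le2k$, (4) yields $\mathbb E(\tau_j-j)^2\le Cmk$ and $\mathbb E\tau_j^4\le Ck^4$. Condition 2 then gives
$$\|S(uY_{(j)})-q\tau_j\|_{L^2}\le Cq\varepsilon k.\tag{5}$$

Let $Y^i_{(j)}$ be the $j$th largest value after deleting $i$ and its neighbors. It is independent of $Y_i$, and $Y_{(j+m)}\le Y^i_{(j)}\le Y_{(j)}$. Writing $\bar F_i$ for the survival function of $Y_i$, we get
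$$\mathbb P(Y_i>uY_{(j)})\le\mathbb E\bar F_i(uY^i_{(j)})\le\mathbb E\bar F_i(uY_{(j+m)}).$$
For $j>m$, the inequalities $Y_{(j)}\le Y^i_{(j-m)}\le Y_{(j-m)}$ similarly give the lower bound $\mathbb E\bar F_i(uY_{(j-m)})$. Summing over $i$,
$$\mathbb ES(uY_{(j-m)})\le\mathbb E\#\{i:Y_i>uY_{(j)}\}\le\mathbb ES(uY_{(j+m)}),\tag{6}$$
where each inequality holds whenever its indices lie in $\{1,\dots,n\}$.

The individual laws have no atoms, so only neighbors can tie. For $u=1$ the count in (6) therefore lies in $[j-m,j-1]$. Taking $j=k\pm2m$ shows that
$$\mathbb E\tau_{k+m}\le k+2m,\qquad\mathbb E\tau_{k-m}\ge k-3m,$$
the second bound being trivial if $k\le3m$. Markov's inequality gives $\mathbb P(\tau_j\le s)\le s/j$, so also $\mathbb E\tau_{k-m}\ge(k-m)/2\ge k/4$. Now (5) and (6) with $j=k$ prove the first claim.

For the second, put $\psi=S(uY_{(k)})$. By (5), $\|\psi-qk\|_{L^2}\le C(\sqrt{mk}+\varepsilon k)$. If $|\psi-qk|<x$, then $\mathcal N(qk-x)\le N\le\mathcal N(qk+x)$. Hence
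$$\mathbb P(|N-qk|>2x)\le\mathbb P(|\psi-qk|\ge x)+4\exp\Big(-\frac{cx^2}{m(k+x)}\Big).$$
Multiply by $x$ and integrate. ∎

*Proof of Theorem 1(i).* Put $z=\log u$ and $G_t=N_tu^{\alpha_t}/k$. By Lemma 1, $|\log\mathbb EG_t|\le\beta$ and $\operatorname{Var}G_t\le CT\sigma^2$, where
$$\beta=C(\kappa^{-1}+\varepsilon),\qquad\sigma=(2+T/\kappa)^{1/4}(\kappa^{-1/2}+\varepsilon)T^{-1/2}.$$
Choose $a>0$ such that $(1/\Lambda)'\le-a$ on the range of the indices. For $h\in\mathbb R^p$, write $h_t=X_t^\top h$ and
$$\Phi(h)=T^{-1}\sum_th_t(G_te^{-h_t}-1).$$
Optimality over the convex set $\Theta$ gives
$$\sum_tX_t^\top(\hat\theta-\theta_0)\Big(\frac{N_t}ku^{1/\Lambda(X_t^\top\hat\theta)}-1\Big)\ge0.$$
Thus $\hat h=az(\hat\theta-\theta_0)$ satisfies $\Phi(\hat h)\ge0$. Since $\Phi(\lambda h)/\lambda$ is nonincreasing in $\lambda>0$, we also have $\Phi(\lambda\hat h)\ge0$ for $0<\lambda\le1$.

Recall that $\beta$ is bounded. Separating $|x|\le2\beta$ from $|x|>2\beta$ gives
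$$x(e^{-x}\mathbb EG_t-1)\le C\beta^2-c\min(x^2,|x|).$$
Also $\min(h_t^2,|h_t|)\ge h_t^2/(1+B\|h\|)$. Use Condition 3 for the mean of $\Phi$, and expand $e^{-h_t}$ in its centered part. For $\|h\|\le R$ this yields
$$\Phi(h)\le C\beta^2-\frac{c_0\|h\|^2}{1+\|h\|}+Z\|h\|,\qquad Z=\sum_{l\ge0}\frac{R^l}{l!}\Big\|\frac1T\sum_t(G_t-\mathbb EG_t)X_t^{\otimes(l+1)}\Big\|,\tag{7}$$
where $C$ and $c_0>0$ do not depend on $R$.

Fix a constant $R$ so large that the right side is negative when $\|h\|=R$ and $Z<c_0/4$. Condition 1 gives $\mathbb EZ\le C\sigma$. On $\{Z<c_0/4\}$ we must have $\|\hat h\|<R$, and (7) then gives $\|\hat h\|\le C(\beta+Z)$. The complementary event has probability at most $C\sigma$. Since $\Theta$ is bounded and $z\ge c$,
$$\mathbb E\|\hat\theta-\theta_0\|\le C(\beta/z+\sigma).$$
Finally, $z$ is of order $\log(2+T/\kappa)$. Considering $T\le\kappa$ and $T>\kappa$ separately gives $\sigma\le C\mathcal R(\kappa,T)+C\varepsilon/z$. ∎

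### A.2 Imitating a different exponent

We work with *positions*, which are proportional to $Y^{-\alpha}$. If $U_{(1)}<U_{(2)}<\cdots$ are the positions, the *ratio vector* $R$ consists of the $k-1$ values $U_{(i)}/U_{(k)}$, $i<k$, in random order.

For i.i.d. Pareto wealth with exponent $(1+\delta)\alpha$, where $0<|\delta|\le1/8$, the ratio vector has density
$$P_\delta(R)=\prod_{i<k}(1+\delta f(R_i))=1+\sum_{j=1}^{k-1}\delta^j\mathsf e_j,\qquad f(u)=\frac{(1+\delta)u^\delta-1}{\delta}.$$
Here $\mathsf e_j=e_j(f(R_1),\dots,f(R_{k-1}))$, and $e_j$ is the $j$th elementary symmetric polynomial. We set $P_0=1$. With $\eta(s)=(s^\delta-1)/\delta$,
$$f(su)=s^\delta f(u)+\eta(s),\qquad f(1)=1,\qquad\int_0^1f=0,\qquad\int_0^1f^2=\frac1{1+2\delta}.\tag{8}$$

A *template* is a collection of at most $4k$ individuals, arranged in independent singles and couples, with three properties:

- each individual is either absent or has a position in $(0,1)$;
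- at least $k$ individuals are always present;
- the mean measure of the positions is a multiple of Lebesgue measure.

Section A.3 completes any template to a population with exponent exactly $\alpha$. Write $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$.

**Proposition 1.** *There are universal $c,C>0$ with the following property. For $k\ge2$, $M\ge1$ and $|\delta|\le c/(kM)$, some mixture of two templates has a ratio density $Q$ with $H^2(Q,P_\delta)\le Ce^{-M}/k$.*

The first template will supply the coefficient of $\mathsf e_1$, and the second will correct all higher coefficients. We need an estimate that is uniform in $k$.

Let $\mathbb D=\{s\in\mathbb C:|s-1|<1\}$. Let $\mathcal V$ be the space of holomorphic functions $v$ on $\mathbb D$ with
$$\int_0^1v=0,\qquad\|v\|:=\sup_{s\in\mathbb D}|s|^{1/4}|v(s)|<\infty.$$
Since $f(s)=s^\delta+\eta(s)$ and $|\eta(s)|\le|\log s|\max(1,|s|^\delta)$, we have $\|f\|\le C$.

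For integers $N\ge k\ge r\ge1$, let $F_r(N;v)$ be the ratio density under the complex measure $v(u_1)\cdots v(u_r)\,du$ on $(0,1)^N$. Put
$$\omega_j=j!/k^j,\qquad\Omega=\{N\in\mathbb C:\operatorname{dist}(N,[3k,4k])<k\}.$$
Note that $\omega_j$ is nonincreasing for $j\le k$, with $\omega_1=1/k$. The norm $\|\cdot\|_2$ refers to Lebesgue measure.

**Lemma 2.** *The function $F_r(\cdot\,;v)$ extends from the integers in $[3k,4k]$ to a holomorphic $L^2$-valued function on $\Omega$. For $N\in\Omega\cup\{k\}$,*
$$\|F_r(N;v)\|_2\le\frac{(C\|v\|)^r}{\sqrt k},\qquad F_r(N;f)=\sum_{j=1}^{r\wedge(k-1)}F_{rj}(N)\,\mathsf e_j,\qquad|F_{rj}(N)|\le C^r\omega_j.$$

*Proof.* Under Lebesgue measure, $R$ is uniform and independent of $s=U_{(k)}$. Given $s$, the other $N-k$ points are i.i.d. uniform on $(s,1)$. Define
$$v^-=\int_0^1v(su)\,du,\qquad v^+=\int_0^1v(s+u(1-s))\,du,\qquad v_s(u)=v(su)-v^-.$$
Symmetrizing replaces $v(u_1)\cdots v(u_r)$ by $e_r(v(u_1),\dots,v(u_N))/\binom Nr$. Taking its conditional expectation given $R$, we obtain
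$$\begin{aligned}F_r(N;v)&=\sum_{j=1}^{r\wedge(k-1)}\mathbb E_s\big[A_{rj}\,e_j(v_s(R_1),\dots,v_s(R_{k-1}))\big],\\ A_{rj}&=\binom Nr^{-1}[w^{r-j}]\,(1+wv^-)^{k-1-j}(1+wv(s))(1+wv^+)^{N-k},\end{aligned}\tag{9}$$
where $[w^l]$ extracts a coefficient. The term $j=0$ is omitted because it equals the total mass, which is zero.

By Rényi's representation, we may take
$$s=1-\exp\Big(-\sum_{i=0}^{k-1}\frac{E_i}{N-i}\Big),$$
with independent standard exponentials $E_i$. Together with (9), this defines the extension to complex $N$. For $N\in\Omega\cup\{k\}$ we have $\operatorname{Re}(N-i)^{-1}\ge1/(25k)$. Hence $s\in\mathbb D$ and $|s|^{-1}\le1+25k/\sum_iE_i$. The negative moments of the Gamma distribution give
$$\mathbb E\sup_N|s|^{-r/4}\le C^r,\qquad1\le r\le k.\tag{10}$$

Let $b=2\|v\||s|^{-1/4}$. Each of $|v(s)|$, $|v^-|$, $|v^+|$ and $\|v_s\|_2$ is at most $b$. For $v^+$, this holds because points of the segment from $s$ to $1$ have modulus at least $|s|/\sqrt5$. We also have
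$$\Big|\binom Nr\Big|^{-1}\le r!\,(e/k)^r,\qquad\Big|\binom{N-k}l\Big|\le\frac{(5k)^l}{l!}\quad(l\le k).$$
Therefore
$$|A_{rj}|\le r!\Big(\frac ek\Big)^r\frac{(6kb)^{r-j}}{(r-j)!}\le(12e)^rb^{r-j}\omega_j.$$
Since $v_s$ is centered, orthogonality gives
$$\|e_j(v_s(R_1),\dots,v_s(R_{k-1}))\|_2\le\binom{k-1}j^{1/2}b^j\le\omega_j^{-1/2}b^j.$$
Combining these bounds with (10) and $\omega_j^{1/2}\le k^{-1/2}$ proves the first estimate. Dominated convergence gives holomorphy.

For $v=f$, (8) gives $v_s=s^\delta f$, so $F_{rj}=\mathbb E[A_{rj}s^{\delta j}]$. The last estimate follows because $|s^\delta|\le2|s|^{-1/4}$ on $\mathbb D$. ∎

*Proof of Proposition 1.* If $\delta=0$, use $k$ uniform singles. Otherwise put $\gamma=\operatorname{sign}(\delta)\,c_1/M$. We choose the universal constant $c_1$ small, and then choose $c$ small relative to $c_1$.

*Step 1: the first template.* Take $2k$ uniform singles and $k$ couples. In each couple, the first member has a uniform position $U$. The second is present with probability $(1-v(U))/2$, at an independent uniform position. If $v\in\mathcal V$ is real with $|v|\le1$ on $(0,1)$, this is a template. Expanding the product law over couples gives its ratio density
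$$L_1[v]=1+\sum_{r=1}^k\binom kr\Big(-\frac12\Big)^r\,\mathbb E\,\Delta^rF_r(3k+I_r;v).\tag{11}$$
Here $I_r\sim\mathrm{Bin}(k-r,1/2)$, and $\Delta$ is the forward difference in $N$. We use (11) as the definition of $L_1[v]$ for all $v\in\mathcal V$.

Only values of $N$ in $[3k,4k]$ occur. An $r$th difference is an average of $r$th derivatives, so Cauchy's estimate bounds it by $r!\,k^{-r}$ times the supremum over $\Omega$. As $\binom kr r!\,k^{-r}\le1$, Lemma 2 gives
$$\|L_1[v]-1\|_2\le k^{-1/2}\sum_{r=1}^k(C\|v\|)^r.\tag{12}$$
It also gives, with $\varrho=C_1|\gamma|$ for a universal $C_1$,
$$L_1[\gamma f]=1+\sum_{j=1}^{k-1}a_j\mathsf e_j,\qquad|a_j|\le\varrho^j\omega_j.$$

We need a lower bound on $a_1$. For integer $N$, we have $F_{11}(N)=\mathbb Es^\delta/N$ with $s\sim\mathrm{Beta}(k,N-k+1)$. For $N\le4k$, $\mathbb Es^\delta\ge\mathbb Es\ge1/5$. The formula for Beta moments gives
$$-\Delta F_{11}(N)=F_{11}(N)\,\frac{1+\delta}{N+1+\delta},$$
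which is at least a constant times $k^{-2}$. The terms $r\ge2$ of (11) contribute $O(\gamma^2/k)$ to $a_1$. Hence, for a universal $c_2>0$,
$$a_1/\gamma\ge c_2/k.\tag{13}$$

*Step 2: exact matching.* Consider $k$ points with signed density $1+\sum_{j=1}^{k-1}b_je_j(f(u_1),\dots,f(u_k))$. By (9) with $N=k$, their ratio density is $1+\sum_j(Db)_j\mathsf e_j$. The matrix $D$ is upper triangular, with
$$D_{j,j+l}=\mathbb E\Big[s^{\delta j}\,[w^l](1+w\eta(s))^{k-1-j}(1+wf(s))\Big],\qquad s=e^{-E/k},$$
where $E$ is standard exponential. Thus $D_{jj}=k/(k+\delta j)\in[8/9,8/7]$. We have $|\eta(s)|\le s^{-1/8}E/k$ and $|f(s)|\le s^{-1/8}(1+E/k)$. For $l\ge1$ it follows that
$$|D_{j,j+l}|\le\mathbb E\Big[e^{E/8}\Big(\frac{E^l}{l!}+\frac{E^{l-1}}{(l-1)!}\Big)\Big]\le3^l.$$

Use the norm $|x|_*=\max_j|x_j|/(\varrho^j\omega_j)$. The off-diagonal part of $D$ has operator norm at most $\sum_{l\ge1}(3\varrho)^l\le4\varrho$. So $D^{-1}$ has norm at most $2$. The vectors $a=(a_j)$ and $d=(\delta^j)$ satisfy $|a|_*\le1$ and $|d|_*\le k|\delta|/\varrho\le1$.

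Put $x=D^{-1}d$ and $x'=D^{-1}a$. The first rows of these two systems give
$$|D_{11}x_1-\delta|\le8\varrho|\delta|,\qquad|D_{11}x'_1-a_1|\le8\varrho^2/k.$$
By (13), for small $c_1$ we get $x_1/\delta\in[1/2,2]$ and $x_1'/\gamma\ge c_2/(2k)$. For small $c$, the number $\pi=x_1/x_1'$ therefore lies in $(0,1/2]$. Define $b=(x-\pi x')/(1-\pi)$. Then
$$b_1=0,\qquad|b|_*\le6,\qquad\pi a+(1-\pi)Db=d.\tag{14}$$
For $v\in\mathcal V$, set
$$L_2[v]=1+\sum_{j=2}^{k-1}\binom kjb_jF_j(k;v),\qquad Q[v]=\pi L_1[\gamma v]+(1-\pi)L_2[v].$$
By (14), $Q[f]=P_\delta$ exactly. Since $f$ is unbounded, this identity does not yet describe templates.

*Step 3: truncation.* Let $u_0=e^{-2M}$ and $\tilde f(s)=f(s+u_0)-\int_0^1f(u+u_0)\,du$. For $s\in\mathbb D$ and $u>0$ we have $|s+u|\ge\max(|s|,u)$. Using $|\delta|M\le1$,
$$|f(s+u_0)-f(s)|\le2|s|^{-1/4}\int_0^{u_0}u^{\delta-3/4}\,du\le C|s|^{-1/4}e^{-M/2}.$$
Hence $\|\tilde f-f\|\le Ce^{-M/2}$. The bound on $\eta$ also gives $\sup_{(0,1)}|\tilde f|\le CM$.

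For complex $|\zeta|\le1$, the functions $v_\zeta=f+\zeta e^{M/2}(\tilde f-f)$ have universally bounded norms. By (14), $\binom kj|b_j|\le6\varrho^j$. So (12) and Lemma 2 give $\|Q[v_\zeta]-1\|_2\le k^{-1/2}$ when $c_1$ is small. The map $\zeta\mapsto Q[v_\zeta]$ is a polynomial. Schwarz's lemma at $\zeta=e^{-M/2}$ yields
$$\|Q[\tilde f]-P_\delta\|_2\le2e^{-M/2}/\sqrt k.\tag{15}$$

*Step 4: the second template.* We have $|\gamma\tilde f|\le1$ on $(0,1)$, so $L_1[\gamma\tilde f]$ comes from a template. To realize $L_2[\tilde f]$, factor the real polynomial
$$1+\sum_{j=2}^{k-1}\binom kjb_jw^j=\prod_{i=1}^k(1+\lambda_iw).$$
It has no zero in $|w|\le1/(8\varrho)$, so $|\lambda_i|\le8\varrho$. Its linear coefficient vanishes, so $\sum_i\lambda_i=0$.

For each real $\lambda_i$, take a single with density $1+\lambda_i\tilde f$. For each conjugate pair $\lambda,\bar\lambda$, take a couple with joint density
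$$\operatorname{Re}\big[(1+\lambda\tilde f(u))(1+\bar\lambda\tilde f(u'))\big].$$
These are probability densities, because $|\lambda_i\tilde f|\le1/3$ for small $c_1$. The $k$ marginal densities sum to $k+\tilde f\sum_i\lambda_i=k$, so we have a template. Its symmetrized joint density is
$$\sum_{j=0}^k\frac{e_j(\lambda_1,\dots,\lambda_k)}{\binom kj}\,e_j(\tilde f(u_1),\dots,\tilde f(u_k))=1+\sum_{j=2}^{k-1}b_je_j(\tilde f(u_1),\dots,\tilde f(u_k)).$$
Its ratio density is therefore $L_2[\tilde f]$, and $Q=Q[\tilde f]$ is the ratio density of a mixture of two templates.

*Step 5: Hellinger distance.* Let $A=\{P_\delta<1/2\}$. Bound $(\sqrt Q-\sqrt{P_\delta})^2$ by $2(Q-P_\delta)^2$ off $A$, and by $|Q-P_\delta|$ on $A$. This gives
$$H^2(Q,P_\delta)\le3\|Q-P_\delta\|_2^2+\operatorname{Leb}(A).$$
If $\delta<0$, then $P_\delta\ge1-k|\delta|$ and $A$ is empty. If $\delta>0$, then $\sum_i\log(1/R_i)>(\log2)/\delta$ on $A$. For small $c$, an exponential Markov inequality gives
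$$\operatorname{Leb}(A)\le2^ke^{-(\log2)/(2\delta)}\le e^{-kM}\le e^{-M}/k.$$
Now apply (15). ∎

### A.3 Proofs of Theorem 1(ii) and Corollary 1

*From templates to populations.* Let $\ell=\lfloor m/2\rfloor$ and $k'=\lceil k/\ell\rceil$. Then $2\kappa\le k'\le4\kappa$ and $4k'\ell\le n$. Take a template for list length $k'$, with mean measure $\mu\,du$.

Replace each member by $\ell$ identical copies, and multiply all positions by $\ell\mu/n$. Give the absent members, and all remaining individuals, independent uniform positions on $(\ell\mu/n,1)$. The average law of the $n$ positions is then uniform on $(0,1)$.

The fortunes $Y_i=aU_i^{-1/\alpha}$ therefore have an exact Pareto population distribution. They form independent families of size at most $2\ell\le m$. The list is a function of the template's ratio vector and one wealth level.

*Testing.* Consider two parameters whose $j$th coordinates differ by $\Delta>0$. Under each, draw the population structure independently across years. Suppose that the two laws of the $T$ ratio vectors are within total variation distance $1/4$.

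Draw each log scale uniformly from $[-L,L]$. As $L\to\infty$, the joint law of the ratios and log levels approaches, in total variation, the product of the ratio law and these uniform laws. For large $L$, the two laws of the lists are thus within distance $1/2$. The two average absolute errors of any estimator then sum to at least $\Delta/2$. Its maximal risk is at least $\Delta/4$.

*Choice of parameters.* Take $\theta^0$ interior to $\Theta$, and obtain $\theta^1$ by adding $\Delta$ to its $j$th coordinate. The exponents satisfy $\alpha^1_t=(1+\delta_t)\alpha_t^0$ with $|\delta_t|\le C\Delta$. Under $\theta^1$, use the template of $k'$ uniform singles. Measured in positions for $\alpha_t^0$, its ratio density is $P_{\delta_t}$.

First use the same template under $\theta^0$. By (8),
$$H^2(P_{\delta_t},P_0)\le\Big(1+\frac{\delta_t^2}{1+2\delta_t}\Big)^{k'-1}-1.$$
Squared Hellinger distance is subadditive over independent years, and $H$ bounds total variation. So $\Delta=c(k'T)^{-1/2}$ is admissible.

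Next use the mixtures of Proposition 1 under $\theta^0$, with $M=\log(2+T/k')+C_3$. For a large universal $C_3$, the squared Hellinger distances sum to at most $CTe^{-M}/k'\le1/16$. So $\Delta=c/(k'M)$ is admissible. The larger of the two choices proves Theorem 1(ii). ∎

For Corollary 1, take $\ell=1$, let $\theta^1$ be the true parameter, and let $\Delta=c\,\mathcal R(k,T)$. The ratios under $\theta^1$ have the same law as under i.i.d. Pareto sampling. Under that law, the interval contains both $\theta_j^0$ and $\theta_j^1$ with probability at least $0.9-1/4$. ∎

### A.4 Proof of Theorem 2

The upper bound is Theorem 1(i). Put $K=8\log T$. By the testing argument above, it suffices to treat one year with exponents $\alpha$ and $(1+\delta)\alpha$, where $|\delta|\le c/K^2$. We construct two mixtures of copulas whose ratio laws are within total variation distance $o(1/T)$, uniformly in $\delta$. Exchanging the hypotheses if necessary, assume $\delta<0$.

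*The couples.* On $(0,K)$ define $g(u)=f(u/K)/K^2$ and $\tilde g=\max(g,-1/K)$, so that $|\tilde g|\le1/K$. Let $\vartheta=0$ under the first hypothesis and $\vartheta=\delta K^2$ under the second. For $|\gamma|,|\nu|\le1/20$, put
$$\mu=1+\vartheta g,\qquad\phi(u,u')=\frac1{4K}+\gamma(\tilde g(u)+\tilde g(u'))+\nu\tilde g(u)\tilde g(u').$$
Then $\mu\ge1/2$ and $0\le\phi\le1/(2K)$.

Let both members of a couple lie in $(0,K)$ with density $\phi/n$. Let each member lie there alone with density $(\mu(u)-\int_0^K\phi(u,u')\,du')/n$. Each marginal density on $(0,K)$ is then $\mu/n$, which is a constant times a power of $u$. Draw positions beyond $K$ so as to continue this power until the total mass is one. The fortunes $U^{-1/\alpha}$ have exact Pareto marginals with the required exponents.

*The ratio density.* Replace the binomial number of couples that meet $(0,K)$ by a Poisson number with the same mean. This costs at most $2K^2/n$ in total variation. The mean lies in $[K/2,K]$, so $\mathbb P(U_{(k)}\ge K)\le CK^ke^{-K/2}$.

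In the Poisson model, the density of the first $k$ positions at $u_1<\dots<u_k=s<K$ is
$$\exp\Big(-\int_0^s\mu+\frac12\int_0^s\!\!\int_0^s\phi\Big)\sum_{\mathcal M}\ \prod_{\{i,i'\}\in\mathcal M}\phi(u_i,u_{i'})\prod_{i\text{ unmatched}}\Big(\mu(u_i)-\int_0^s\phi(u_i,u)\,du\Big).\tag{16}$$
The sum is over partial matchings of $\{1,\dots,k\}$, which record the couples on the list.

The set $\{u:f(u)<-K\}$ lies in $(0,e^{-K/2})$. By (8) and the Cauchy–Schwarz inequality, $\int_0^K|g-\tilde g|\le2e^{-K/4}=2T^{-2}$. With either $\tilde g$ or $g$ in $\phi$, the exponent in (16) is at most $1-s/2$ for large $T$. The remaining factor is multilinear in the values of these functions at the $u_i$. Hence replacing $\tilde g$ by $g$ changes (16) by at most $CK^CT^{-2}=o(1/T)$ in $L^1$. We make this replacement.

Substitute $u_i=sR_i$ and put $x_i=f(R_i)/K^2$. By (8), $g(sR_i)=(s/K)^\delta x_i+\eta(s/K)/K^2$. Integrating (16) against $s^{k-1}ds/(k-1)!$ gives a signed ratio density
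$$\sum_{j=0}^{k-1}q_{j,T}(\gamma,\nu,\vartheta)\,e_j(x_1,\dots,x_{k-1}).$$
Its total mass is $q_{0,T}=1+o(1/T)$.

The integrands defining the coefficients are dominated by $Cs^{k-1}(s^{-1/4}+s)^ke^{-s/2}$. So, uniformly in the parameters, $q_{j,T}$ converges to the coefficient $q_j(\gamma,\nu,\vartheta)$ of $x_1\cdots x_j$ in
$$\int_0^\infty\frac{s^{k-1}e^{-s}}{(k-1)!}\sum_{\mathcal M}\ \prod_{\{i,i'\}\in\mathcal M}\big(\gamma(x_i+x_{i'})+\nu x_ix_{i'}\big)\prod_{i\text{ unmatched}}\big(1+(\vartheta-\gamma s)x_i\big)\,ds,$$
where $x_k=0$.

*Matching the coefficients.* The polynomial $q_j(\gamma,\nu,0)$ contains only monomials $\gamma^a\nu^b$ with $a+2b=j$. We check that it is nonzero. If $j=2b$, the coefficient of $\nu^b$ is $(2b-1)!!$. If $j=2b+1$, consider $\gamma\nu^b$. One of the first $j$ indices is either matched to one of the other $k-j$ indices or left unmatched. The coefficient is therefore
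$$j\,(2b-1)!!\,\{(k-j)-k\}\ne0,$$
with the convention $(-1)!!=1$.

It follows that $1,q_1,\dots,q_{k-1}$ are linearly independent at $\vartheta=0$. We can thus choose $k$ values of $(\gamma,\nu)$ whose images form a nondegenerate simplex in $\mathbb R^{k-1}$. Its barycenter remains inside after a small perturbation of the vertices.

For small $c$ and large $T$, each hypothesis therefore has a mixture of these $k$ copulas for which $(q_{1,T},\dots,q_{k-1,T})$ averages to that barycenter. The two ratio laws differ by $o(1/T)$ in total variation. ∎

### A.5 Proofs of Section 3 results

*Proof of Theorem 3.* Let $\mathcal K(y)$ count the points of (2) above $y$. It is compound Poisson with rate $\lambda=(y/a)^{-1/\xi}$. Its jumps are distributed as $J=\#\{i:Q_{1i}>U^\xi\}$, with $U$ uniform and independent of $Q_1$. Thus $1\le J\le m$, and the law of $J$ does not depend on $y$.

Let $\varphi(z)=\mathbb Ez^J$. Using $\int_0^\infty e^{-\lambda}\lambda^{l-1}d\lambda/l!=1/l$, we obtain
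$$\mathbb E\log\frac{Y_{(j)}}{Y_{(j+1)}}=\int_0^\infty\mathbb P(\mathcal K(y)=j)\frac{dy}y=\xi\,[z^j]\sum_{l\ge1}\frac{\varphi(z)^l}l=-\xi\,[z^j]\log(1-\varphi(z)).$$
Factor $1-\varphi(z)=(1-z)\prod_{i=2}^m(1-r_iz)$, allowing some $r_i$ to be zero. This gives (3).

Since $|\varphi(z)|<1$ for $|z|<1$, we have $|r_i|\le1$. The polynomial
$$\frac{1-\varphi(z)}{1-z}=\sum_{i=0}^{m-1}\mathbb P(J>i)z^i$$
is positive on the positive axis. Unless it is constant, its imaginary part is nonzero when $0<|\arg z|<\pi/m$. It therefore has no zero in that sector, and $|1-r_i|\ge\sin(\pi/m)\ge2/m$. Hence $|B_d(r_i)|\le m/d$, and the bias bound follows from (3).

For the variance, write $W=\int_0^\infty F(\mathcal K(y))\,dy/y$, where $F(j)=jw_j$ for $1\le j<k$ and $F(j)=0$ otherwise. The factor $B_L^2$ ensures that $w_j\le1/L$ and $|w_{j+1}-w_j|\le1/L^2$. So $F$ is bounded by $C$ and has Lipschitz constant $C/k$.

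Let $s=\mathbb E\mathcal K(y)$, so that $\operatorname{Var}\mathcal K(y)\le ms$. The standard deviation of $F(\mathcal K(y))$ is at most $C\sqrt{ms}/k$. For $s\ge2k$, Chebyshev's inequality also bounds it by $C\,\mathbb P(\mathcal K(y)<k)^{1/2}\le C\sqrt{m/s}$. Minkowski's inequality gives
$$\sqrt{\operatorname{Var}W}\le C\xi\Big(\int_0^{2k}\frac{\sqrt{ms}}k\frac{ds}s+\int_{2k}^\infty\sqrt{\frac ms}\,\frac{ds}s\Big)\le C\xi\sqrt{m/k}.\qquad∎$$

*Proof of Corollary 2.* By Theorem 3, each conditional bias is at most $Cm3^{-k/(6m)}\le C/T$. Also $\sum_t|c_t|\le(T\sum_tc_t^2)^{1/2}=O_p(1)$. The conditional variance of the sum is at most $C(m/k)\sum_tc_t^2=O_p(1/(T\log T))$. Chebyshev's inequality completes the proof. ∎
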